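# A Short Proof of Meister's Theorem on Parametric Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## Introduction

In many classes of linear complementarity problems, the number of solutions has the same parity for all nondegenerate members (Murty [8], Saigal [9]). Meister [6] established a nonlinear counterpart, together with connecting paths of the kind used by Lemke and Howson [3]. His main result [6, Theorem 4.4] concerns a smooth family of problems of order 0 whose parameter ranges over a product of intervals. The family as a whole is assumed to be nondegenerate, its solutions over any compact set of parameters to form a compact set, and the unknowns to meet no bounds other than the complementary ones. Then any two nondegenerate members have finite solution sets and are joined by a "bridge," a nondegenerate homotopy whose paths pair off these solutions.

The proof in [6] decomposes a solution set according to the variables that vanish. It studies the boundary of each piece, counts the pieces meeting at a point, and assembles them into a graph. Transversality is likewise arranged piece by piece. We show that a single change of variables makes this decomposition unnecessary. It removes the complementarity conditions and preserves nondegeneracy in both directions, so that only a smooth system of equations remains. The theorem follows under its original hypotheses and with its original bridges. No result of [6] is used.

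The change of variables is an old device. Its piecewise linear form $x=\max(u,0)$, $y=\max(-u,0)$ occurs, for example, in Megiddo and Kojima [5]. Zangwill and Garcia [10] take powers of these functions to obtain differentiable equations. The work closest to ours in method is that of Herings and Peeters [2], who use such a substitution to make the path of the tracing procedure in a generic game everywhere differentiable. We use a $C^\infty$ variant. What is added here is the observation that it respects Meister's notion of nondegeneracy exactly (Lemma 2.1), and the resulting proof. The parameter curves of Section 4 and the use of transversality to select one of them are Meister's. The remaining argument follows the homotopy lemma for the degree modulo 2 (Milnor [7, §4]).

## 1. Terminology and Tools

We adopt the setting of [6]. An *interval* in $\mathbb R^m$ is a product $W=W_1\times\dots\times W_m$ of real intervals with nonempty interiors. The factors need not be closed or bounded. Let $W=\mathbb R^k_+\times\mathbb R^k_+\times Q$ be an interval, and let $f$ be a smooth ($C^\infty$) mapping of an open neighborhood of $W$ into $\mathbb R^n$. The *parametric complementarity problem* $\mathrm{PCP}_{k,m,n}(f,W)$ asks for the points $w=(x,y,z)\in W$ with

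$$f(w)=0,\qquad x_iy_i=0\quad(i=1,\dots,k).$$

Its solution set is written $\mathscr S(f,W)$, and its *order* is $m-k-n$. For $k=0$ the problem is simply the equation $f=0$ on $W$.

A point $w$ satisfies the $i$th *boundary condition* if $w_i$ is an endpoint of $W_i$ belonging to $W_i$. The condition is *complementary* if $i\le 2k$, and *noncomplementary* otherwise. For $L\subset\{1,\dots,m\}$, let $B_L$ consist of the points of $\mathbb R^m$ satisfying all boundary conditions with index in $L$. This is a finite, possibly empty, union of parallel affine subspaces. The set $L$ is *complementary* if it meets every pair $\{i,i+k\}$, $1\le i\le k$.

**1.1. Definition.** $\mathrm{PCP}(f,W)$ is *nondegenerate* if, for some open neighborhood $U$ of $W$, zero is a regular value of the restriction of $f$ to $U\cap B_L$ for every complementary $L$.

If $w\in W$ and $w_i$ is interior to $W_i$, we call the index $i$ *free* at $w$, and the partial derivative $D_if(w)$ a *free column*. As in the linear theory, nondegeneracy is a rank condition on these columns.

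**1.2. Lemma.** *$\mathrm{PCP}(f,W)$ is nondegenerate if and only if the free columns span $\mathbb R^n$ at every solution.*

*Proof.* A zero $w\in B_L$ of $f$ is a regular point of the restriction to $B_L$ precisely when the columns $D_if(w)$, $i\notin L$, span $\mathbb R^n$. At a solution the nonfree indices form a complementary set. This proves necessity.

For the converse, let $f$ be smooth on the open set $U_0\supset W$. For complementary $L$, let $N_L$ be the set of zeros of $f$ in $U_0\cap B_L$ at which the columns with $i\notin L$ fail to span. It is closed in $U_0$. It does not meet $W$, since a point of $N_L\cap W$ would be a solution whose free indices all lie outside $L$. Removing the finitely many sets $N_L$ from $U_0$ gives the required $U$. ∎

Besides the inverse function theorem we need three textbook facts, all of which are also used in [6].

**(A) Preimage theorem** [1, p. 60]. Let $M$ be a smooth $(n+1)$-manifold with boundary, and let $0$ be a regular value of both the smooth mapping $F\colon M\to\mathbb R^n$ and its restriction to $\partial M$. Then $F^{-1}(0)$ is a smooth 1-manifold with boundary $F^{-1}(0)\cap\partial M$.

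**(B) Classification of curves** [7, Appendix]. A compact smooth 1-manifold with boundary has finitely many components, each diffeomorphic to a circle or to $[0,1]$.

**(C) Parametric Sard theorem** [1, p. 68]. Let $Y$ and $P$ be open subsets of Euclidean spaces, and let $0$ be a regular value of the smooth mapping $G\colon Y\times P\to\mathbb R^n$. Then $0$ is a regular value of $G(\cdot,s)$ for Lebesgue almost every $s\in P$.

## 2. Removal of the Complementarity Conditions

Put

$$\varphi(a)=a\exp(-1/a)\quad(a>0),\qquad \varphi(a)=0\quad(a\le0).$$

This function is smooth on $\mathbb R$, has positive derivative for $a>0$, and maps $\mathbb R_+$ homeomorphically onto itself. Applying it coordinatewise, define

$$E(u,z)=(\varphi(u),\varphi(-u),z),\qquad F=f\circ E,\qquad V=\mathbb R^k\times Q.$$

Then $F$ is smooth near $V$. We call $\mathrm{PCP}_{0,m-k,n}(F,V)$ the *reduced problem*. It has the same order as $\mathrm{PCP}_{k,m,n}(f,W)$ and no complementarity conditions. Its boundary conditions, which involve only $z$, are the noncomplementary ones of the original problem.

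**2.1. Lemma.** *$E$ maps $\mathscr S(F,V)$ homeomorphically onto $\mathscr S(f,W)$. The reduced problem is nondegenerate if and only if the original problem is.*

*Proof.* Let $\psi$ be the inverse of $\varphi$ on $\mathbb R_+$. The mapping $a\mapsto(\varphi(a),\varphi(-a))$ takes $\mathbb R$ onto the corner $\{(b,c)\in\mathbb R^2_+\mid bc=0\}$ and has the continuous inverse $(b,c)\mapsto\psi(b)-\psi(c)$. This gives the first assertion.

By the chain rule,

$$\frac{\partial F}{\partial u_i}=
\begin{cases}
\varphi'(u_i)\,\partial f/\partial x_i & \text{if } u_i>0\quad(x_i>0,\ y_i=0),\\
-\varphi'(-u_i)\,\partial f/\partial y_i & \text{if } u_i<0\quad(x_i=0,\ y_i>0),\\
0 & \text{if } u_i=0\quad(x_i=y_i=0),
\end{cases}$$

and the columns belonging to $z$ are unchanged. Thus, apart from zero columns and nonzero factors, the free columns of $F$ at $(u,z)$ are exactly the free columns of $f$ at $E(u,z)$. Lemma 1.2 gives the second assertion. ∎

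## 3. Compact Solution Sets of Order 1

A connected component of a solution set is a *loop* if it is homeomorphic to a circle, and a *channel* if it is homeomorphic to $[0,1]$.

**3.1. Proposition.** *Let $\mathrm{PCP}(f,W)$ be nondegenerate and of order 1, with compact solution set. Then this set consists of finitely many loops and channels, which are smooth curves if $k=0$. The endpoints of the channels are exactly the solutions that satisfy a noncomplementary boundary condition.*

*Proof.* By Lemma 2.1 we may take $k=0$, so that $W\subset\mathbb R^{n+1}$. Let $M$ be the set of points of $W$ with at least $n$ free indices. Near each of its points, $M$ coincides with $\mathbb R^{n+1}$ or with a closed halfspace. Hence it is a manifold, and $\partial M$ consists of its points satisfying a boundary condition. By Lemma 1.2, all solutions lie in $M$, and $0$ is a regular value of $f$ on $M$ and on $\partial M$. Now apply (A) and (B). ∎

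**3.2. Remark.** In [6], loops and channels are described as finite chains of smooth *arcs*. The arcs are the components of the sets $\mathscr S_L=\mathscr S(f,W)\cap B_L$, where $L$ is complementary and $|L|=k$. We do not need this description, but we check that it agrees with ours under the hypotheses of Proposition 3.1.

Setting $w_i=0$ for $i\in L$ gives a problem of order 1 without complementarity conditions. It has the compact solution set $\mathscr S_L$ and the same free columns as before. By Proposition 3.1, $\mathscr S_L$ consists of finitely many smooth compact curves, whose endpoints are its points satisfying a boundary condition outside $L$. These arcs, for all $L$, cover $\mathscr S(f,W)$. A point common to two of them lies in $\mathscr S_L\cap\mathscr S_{L'}$ with $L\ne L'$, and is therefore an endpoint of both. So the arcs divide each loop or channel into consecutive pieces. In particular, [6, Theorem 2.8] is recovered as well.

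## 4. Bridges within a Class of Problems

**4.1. Definition** [6]. A problem is *standardized* if it is nondegenerate, has order 0, and has finitely many solutions. A *bridge* between standardized problems $\mathrm{PCP}_{k,r,n}(f_0,W)$ and $\mathrm{PCP}_{k,r,n}(f_1,W)$ is a problem $\mathrm{PCP}_{k,r+1,n}(g,W\times[0,1])$ such that

(a) $g(\cdot,0)=f_0$ and $g(\cdot,1)=f_1$ near $W$;

(b) it is nondegenerate;

(c) its solution set is compact;

(d) the endpoints of its channels form the set $(\mathscr S(f_0,W)\times\{0\})\cup(\mathscr S(f_1,W)\times\{1\})$.

Two standardized problems are *equivalent* if there is a bridge between them.

**4.2. Theorem** (Meister [6, Theorem 4.4]). *Consider $\mathrm{PCP}_{k,m,n}(f,W\times W^*)$, where $W\subset\mathbb R^r$, $2k\le r$ and $r-k-n=0$. Suppose that*

(1) *this problem is nondegenerate;*

(2) *for each compact $C\subset W^*$, its solutions in $W\times C$ form a compact set;*

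(3) *at each of its solutions $(w,p)$, the point $w$ satisfies no noncomplementary boundary condition.*

*Then the nondegenerate members of the class*

$$\Theta=\{\mathrm{PCP}_{k,r,n}(f(\cdot,p),W)\mid p\in W^*\}$$

*are standardized and pairwise equivalent. More precisely, let $p_0,p_1\in W^*$ give nondegenerate members, and put*

$$c_s(t)=\frac{(1-t)p_0+tp_1+t(1-t)s}{1+t(1-t)},\qquad g_s(w,t)=f(w,c_s(t)).$$

*Then $\mathrm{PCP}(g_s,W\times[0,1])$ is a bridge between these members for almost every $s\in W^*$, namely for every $s\in W^*$ for which it is nondegenerate.*

*Proof.* Since $W^*$ is convex, $c_s$ maps $[0,1]$ into $W^*$, with $c_s(0)=p_0$ and $c_s(1)=p_1$. Hence $g_s$ is smooth near $W\times[0,1]$ and satisfies (a).

The substitution of Section 2 affects only $x$ and $y$, so it commutes with fixing $p$ and with putting $p=c_s(t)$. By Lemma 2.1, the hypotheses and all the remaining assertions are unchanged on passing to the reduced problems. *We may therefore assume $k=0$.* Then $W\subset\mathbb R^n$, and (3) says that every solution $(w,p)$ has $w$ in the interior $X$ of $W$.

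*Finiteness.* At a solution of a nondegenerate member of $\Theta$, the square matrix $D_wf$ is invertible by Lemma 1.2. The solutions of this member are thus isolated, and by (2) they are finite in number. So the member is standardized.

*Property* (b). Let $P$ be the interior of $W^*$, and put $G(w,t,s)=g_s(w,t)$ on $X\times(0,1)\times P$. Then

$$(D_wG,\ D_sG)=\Bigl(D_wf,\ \frac{t(1-t)}{1+t(1-t)}\,D_pf\Bigr),$$

which by (1) has rank $n$ at every zero of $G$. The set $W^*\setminus P$ has measure zero. So (C) shows that, for almost every $s\in W^*$, the matrix $Dg_s$ has rank $n$ at all solutions with $0<t<1$. At such solutions every index is free. At a solution with $t\in\{0,1\}$, the free columns form the invertible matrix $D_wf(w,p_t)$. Lemma 1.2 now gives (b) for almost every $s$.

*Property* (c). By (2), the solutions over $C=c_s([0,1])$ project onto a compact set $K\subset W$. The solution set for $g_s$ is the zero set of $g_s$ in $K\times[0,1]$, and so is compact.

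*Property* (d). Whenever (b) holds, Proposition 3.1 identifies the endpoints of the channels with the solutions $(w,t)$ satisfying a boundary condition. As $w\in X$, these are the solutions with $t=0$ or $t=1$. ∎

**4.3. Corollary** (cf. [6, Lemma 4.3]). *Under the hypotheses of Theorem 4.2, the number of solutions has the same parity for all nondegenerate members of $\Theta$. This is also the parity of the number of channels joining $t=0$ to $t=1$ in any bridge between two of them.*

*Proof.* Suppose $N$ channels have one endpoint on each level, and $N_j$ have both endpoints on the level $t=j$. By (d), the problem on that level has $N+2N_j$ solutions. ∎

It matters in this argument that the corner is parametrized rather than described by an equation, as it is in Mangasarian's reformulation [4]. A differentiable function on $\mathbb R^2$ that vanishes on the corner has zero gradient at the origin. Such an equation contributes a zero *row* to the Jacobian wherever $x_i=y_i=0$, so regularity is lost at the very points where a path passes from one arc to the next. The substitution $E$ contributes a zero *column* there, and nondegeneracy says exactly that the other free columns suffice.
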